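# Bounds and Exact Values for the Shortest One-Step Regeneration Tours of the Swendsen-Wang Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regeneration-based standard errors for ratios of normalizing constants require a minorization condition for each chain, and their cost is proportional to the mean tour length. We ask how short this length can be made, over all one-step minorization conditions, for the Swendsen-Wang chain of the zero-field ferromagnetic Ising model on $N$ sites. When the state includes the bonds, we find the minimum exactly on every connected graph. When the state consists of the spins alone, the minimum can be smaller. On the square torus it is still exponential in $N$ at every fixed positive temperature, and as the temperature tends to 0 its logarithm is asymptotically half that of the first minimum, uniformly in $N$. At high temperature its logarithm is determined, to first order, by the maximum cut of the graph. On the complete graph it tends to an explicit constant above the critical temperature, has order $N^{1/4}$ up to a factor $(\log N)^{1/2}$ at that temperature, and is exponential below it.

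*Key words and phrases:* Ising model, Markov chain Monte Carlo, maximum cut, minorization condition, regenerative simulation, standard errors.

## 1 Introduction

Standard errors for Markov chain output are easiest to obtain when the chain can be cut into iid tours. Doss and Tan (2014) use this device for estimates of ratios of normalizing constants based on several chains. Their main illustration is the Ising model on a square torus, sampled by the algorithm of Swendsen and Wang (1987), with a minorization condition from Mykland, Tierney and Yu (1995). On the $30\times30$ lattice their chains have inverse temperatures $\theta\ge .65$, and they report that the estimates become unstable below this range. The critical point is near $.44$. One would therefore like to know whether a better minorization condition would let the method run closer to the critical point, or on larger lattices.

The question can be put precisely. Let $K$ be an irreducible transition matrix with invariant distribution $\pi$. A one-step minorization condition consists of a function $s\ge0$ and a probability vector $q$ such that

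$$K(x,y)\ge s(x)q(y)\qquad\text{for all }x,y. \tag{1.1}$$

The resulting tours have mean length $1/\mathbb E_\pi s$ (Nummelin, 1984). Let $T(K)$ be the minimum of this length over all pairs $(s,q)$. Whichever pair is used, $\rho$ tours cost at least $\rho T(K)$ iterations on average.

Regeneration is known to become impractical in high dimension (Gilks, Roberts and Sahu, 1998), and for this reason Roy, Tan and Flegal (2018) replaced it by batch means in the Doss-Tan procedure. The closest rigorous work we know is that of Qin and Hobert (2021), who show that one-step drift and minorization can give very poor convergence bounds. None of these papers determines $T(K)$ for the Swendsen-Wang chain. Nor does its mixing time, which for the Ising model is polynomial on every graph (Guo and Jerrum, 2018).

There are two cases, because the bond variables may be kept in the state or summed out. If they are kept, $T(K)$ has an exact formula. On the torus with $\theta\ge\frac14\log2$, the formula shows that nothing is better than waiting until all spins agree. If the bonds are summed out, we construct better minorization conditions and prove lower bounds that match them in several regimes. On the torus at low temperature, the best possible gain is essentially to replace the mean tour length by its square root. On the complete graph, exponentially long tours can be replaced by tours of polynomial length, even at the critical point.

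Section 2 treats the chain with bonds, and Section 3 the chain without them. Section 4 draws the consequences for the Doss-Tan procedure. The theorems are proved in the Appendix.

## 2 The Shortest Tours When the Bonds Are Kept

### 2.1 Two Versions of the Chain

Let $(V,E)$ be a connected simple graph with $N\ge2$ vertices and maximum degree $\Delta$. By the *torus* we mean the $c\times c$ square lattice with periodic boundary conditions, where $c\ge5$ and $N=c^2$. For $x\in\{-1,1\}^V$, let $S(x)=\sum_{ij\in E}x_ix_j$, and let $\partial x$ be the set of edges whose ends disagree. Fix $\theta>0$, and put $t=e^{-2\theta}$ and $p=1-t$. The Ising distribution, proportional to $e^{\theta S(x)}$, is

$$\pi(x)=t^{|\partial x|}/Z,\qquad Z=Z(t)=\sum_x t^{|\partial x|}.$$

For $\omega\subseteq E$, let $k(\omega)$ be the number of components, or *clusters*, of $(V,\omega)$. Let $\phi_p$ be the law under which each edge is present independently with probability $p$, and let $\mathbb E_p$ denote its expectation. The joint distribution of Edwards and Sokal (1988) is

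$$\mu(x,\omega)=Z^{-1}\phi_p(\omega)\,I(\omega\cap\partial x=\emptyset). \tag{2.1}$$

The Swendsen-Wang algorithm is the Gibbs sampler for $\mu$. It places a bond on each agreeing edge with probability $p$, and then gives the clusters independent uniform signs. (With this scaling of $\theta$, the bond probability must be $1-e^{-2\theta}$ rather than $1-e^{-\theta}$.)

We write $T_{\rm aug}$ for the shortest mean tour length of the augmented chain on pairs $(x,\omega)$, with the two updates made in either order. We write $T_{\rm spin}$ for that of the marginal chain on $x$.

### 2.2 An Exact Formula

**Theorem 1** *For every connected graph and every $\theta>0$,*

$$T_{\rm spin}\le T_{\rm aug}=\frac{Z}{\max_{F\subseteq E}\,2^{k(F)}t^{|E\setminus F|}}. \tag{2.2}$$

*If the graph is edge-transitive, as the torus and the complete graph are, then*

$$T_{\rm aug}=Z/\max\{2,\;2^Nt^{|E|}\}. \tag{2.3}$$

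*In that case, for $\theta\ge (N-1)\log2/(2|E|)$, the minimum $T_{\rm aug}=Z/2$ is attained by regenerating whenever all spins agree.*

The maximization in (2.2) is the optimal attack problem of Cunningham (1985), which he solved in polynomial time. Regeneration at an atom, such as the set of constant configurations, is classical. What the theorem adds is its optimality.

## 3 The Shortest Tours When the Bonds Are Summed Out

From now on $K$ is the transition matrix of the spin chain, and $J(x,y)=\pi(x)K(x,y)$. With $A=E\setminus(\partial x\cup\partial y)$, we have

$$J(x,y)=Z^{-1}\sum_{\omega\subseteq A}\phi_p(\omega)2^{-k(\omega)}. \tag{3.1}$$

A second form of (3.1) explains the results below. Let $\nu(\omega)=|\omega|-N+k(\omega)$ be the dimension of the cycle space of $\omega$, which is increasing in $\omega$. Let $\mathsf U$ be the uniform distribution on spin configurations, and define

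$$p'=\frac{2p}{1+p},\qquad \psi(A)=\mathbb E_{p'}2^{-\nu(\omega\cap A)},\qquad \eta=\tfrac14\log(2e^{2\theta}-1),\qquad z=\mathbb E_{\mathsf U}e^{\theta S}.$$

Then $p'\le4\theta$ and $z\ge1$. Also $\theta-\theta^2\le\eta\le\theta$, because $d\eta/d\theta=1/(2-t)$ lies in $[1-2\theta,1]$.

Since $p'/(1-p')=2p/t=e^{4\eta}-1$, the sum in (3.1) equals $2^{-N}t^{|E|}e^{4\eta|A|}\psi(A)$. Moreover $Z=2^Ne^{-\theta|E|}z$ and $4|A|=|E|+S(x)+S(y)+S(xy)$, where $xy$ is the coordinatewise product. Hence

$$4^NJ(x,y)=z^{-1}e^{(\eta-\theta)|E|}\,e^{\eta S(x)}\,e^{\eta S(y)}\,e^{\eta S(xy)}\,\psi(A). \tag{3.2}$$

At high temperature $\psi$ contributes little, and the obstacle to a product form is $e^{\eta S(xy)}$. The minimum of $S$ is $-2\sigma$, where

$$\sigma=\max_x|\partial x|-|E|/2$$

is the excess of the maximum cut over a random cut.

**Theorem 2** *Consider any connected graph.*

1. *For $0<\theta_0\le\theta\le\theta_1<\infty$, we have $\log T_{\rm spin}\ge\kappa N$, where $\kappa>0$ depends only on $\Delta,\theta_0,\theta_1$.*

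2. *If $\theta\Delta\le1/8$, then*

$$\left|\frac{\log T_{\rm spin}}{2\theta\sigma}-1\right|\le50\,\theta\Delta .$$

**Theorem 3** *Consider the torus. All constants below are independent of $c$ and $\theta$.*

1. *There is $\kappa>0$ such that $T_{\rm aug}^{\,\kappa}\le T_{\rm spin}\le T_{\rm aug}$ for all $\theta>0$.*

2. *As $\theta\to\infty$,*

$$\log T_{\rm aug}=Ne^{-8\theta}\big(1+O(e^{-2\theta})\big),\qquad \log T_{\rm spin}=\tfrac12Ne^{-8\theta}\big(1+O(e^{-2\theta})\big).$$

3. *If $c$ is even, then $\log T_{\rm spin}/\log T_{\rm aug}=1-O(\theta)$ as $\theta\to0$.*

Without a bound on the degree, the two versions of the chain can behave very differently.

**Theorem 4** *Consider the complete graph with $\theta=\beta/N$, where $\beta>0$ is fixed and $N\to\infty$. Then $T_{\rm aug}$ grows exponentially in $N$ for every $\beta$. For the spin chain:*

1. *If $\beta<1$, then $T_{\rm spin}\to(1-\beta)^{-1/2}$.*

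2. *If $\beta=1$, then $C^{-1}N^{1/4}(\log N)^{-1/2}\le T_{\rm spin}\le CN^{1/4}$ for some constant $C$.*

3. *If $\beta>1$, then $T_{\rm spin}$ grows exponentially in $N$.*

**Remarks**

1. The mixing times in the three cases of Theorem 4 have orders $1$, $N^{1/4}$ and $\log N$ (Long, Nachmias, Ning and Peres, 2014). So one-step regeneration keeps pace with mixing down to the critical temperature, and fails below it.

2. The usual rule for declaring a regeneration requires evaluating $K(x,y)$, which here involves a partition function. This can be avoided for the minorization behind Part 2 of Theorem 2. After a step $x\to\omega\to y$, add each edge of $E\setminus A$ to $\omega$ independently with probability $p'$, obtaining $\omega'$. Declare a regeneration with probability
$$2^{\nu(\omega)-\nu(\omega')}e^{-\eta(S(xy)+2\sigma)}.$$
Given $x$ and $y$, the first factor has mean $\psi(E)/\psi(A)$. By (3.2), what remains is a function of $x$ times a function of $y$. Any upper bound on $\sigma$ also gives a valid rule. The Appendix gives a similar rule for low temperatures.

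3. The theorems concern condition (1.1), which is the one Doss and Tan assume. They do not cover minorizations of powers of $K$, or modified samplers. At intermediate temperatures on the torus we determine $\log T_{\rm spin}$ only up to a constant factor.

## 4 Illustrations

### 4.1 The $30\times30$ Lattice

For $\theta\ge\frac14\log2\approx.173$, Theorem 1 gives $T_{\rm aug}=Z/2$. Approximating $N^{-1}\log(Z/2)$ by its infinite-volume limit (Onsager, 1944) gives the following values.

| $\theta$ | .65 | .55 | .4407 (critical) |
|---|---|---|---|
| approximate $T_{\rm aug}$ | $350$ | $2\times10^6$ | $10^{19}$ |

Doss and Tan use chains of length $10^5$. At their smallest reference value, $.65$, this allows a few hundred tours. At $.55$, every one-step minorization of the augmented chain has a mean tour longer than the whole run. Part 2 of Theorem 3 is asymptotic, and we claim no numerical gain from it at these values of $\theta$.

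### 4.2 The Reference Points That Can Be Used on Large Lattices

Let $c\to\infty$, and suppose we can afford tours of mean length $n\ge2$, where $\log n=o(N)$. By Part 1 of Theorem 2, a usable reference point must eventually leave every compact subset of $(0,\infty)$. Since $\sigma/N\to1$ on the torus, Part 2 of Theorems 2 and 3 then shows that either

$$\theta\le(1+o(1))\frac{\log n}{2N}\qquad\text{or}\qquad \theta\ge\frac18\log\frac{N}{\log n}-\frac{\log2}{8}-o(1). \tag{4.1}$$

Both thresholds are attained. For regeneration at the constant configurations, the second threshold is the same except that the term $\frac18\log2$ is absent. Thus the best one-step minorization extends the low-temperature range of reference points by exactly $\frac18\log2\approx.087$ in the limit.

## Appendix: Proofs of Theorems 1–4

### Proof of Theorem 1

Suppose the bonds are updated first; the other order is symmetric. A minorization of the augmented chain reads

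$$\mu(\omega'\mid x)\mu(y\mid\omega')\ge s(x,\omega)q(y,\omega').$$

Sum over $y$, multiply by $\mu(x,\omega)$ and sum over $\omega$. This gives $\mu(x,\omega')\ge u(x)q(\omega')$, where $u$ has total mass $\mathbb E_\mu s$.

Conversely, given such a product minorant of $\mu$, take $s=u/\pi$ and $q(y,\omega')=q(\omega')\mu(y\mid\omega')$. So $1/T_{\rm aug}$ is the largest mass of a product measure lying below $\mu$. Summing this last minorization over $\omega'$ gives one for the spin chain, so $T_{\rm spin}\le T_{\rm aug}$.

Let $u\otimes q\le\mu$, and let $F$ be the union of all $\omega$ with $q(\omega)>0$. If $u(x)>0$, then $\partial x\cap F=\emptyset$. Hence $u\otimes q$ is supported on the rectangle

$$\{x:\partial x\cap F=\emptyset\}\times\{\omega:\omega\subseteq F\},$$

whose $\mu$-mass is $2^{k(F)}t^{|E\setminus F|}/Z$. By (2.1), the restriction of $\mu$ to any such rectangle is itself a product measure. This proves (2.2).

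Every spanning tree has at least $k(F)-1$ edges outside $F$. In an edge-transitive graph, a uniform spanning tree contains each edge with probability $(N-1)/|E|$. Therefore

$$k(F)-1\le|E\setminus F|(N-1)/|E|.$$

So $\log(2^{k(F)}t^{|E\setminus F|})$ is bounded by an affine function of $|F|$, with equality at $F=\emptyset$ and at $F=E$. This proves (2.3). The rectangle for $F=E$ corresponds to regeneration at the constant configurations. $\square$

### Preliminaries for the Spin Chain

Write $T=T_{\rm spin}$ and $L=\log T$. The letter $C$ denotes constants that may change from line to line.

For an optimal pair $(s,q)$, put $P=T\pi s$ and $Q=q$. These are probability vectors, and

$$P(x)Q(y)\le TJ(x,y). \tag{A1}$$

Conversely, every product measure below $J$ has mass at most $1/T$. Writing $\mathrm{KL}$ for relative entropy, (A1) implies

$$P\le T\pi,\qquad Q\le T\pi,\qquad \mathrm{KL}(P\|\pi)+\sum_xP(x)\,\mathrm{KL}\big(Q\|K(x,\cdot)\big)\le L. \tag{A2}$$

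We will use the standard entropy inequality

$$\mathbb E_Rf\le\mathrm{KL}(R\|R')+\log\mathbb E_{R'}e^f. \tag{A3}$$

For any graph, let $\Gamma(w)=\sum_\gamma w^{|\gamma|}$, where the sum is over its cycles. An edge set is *even* if all its degrees are even. For $0\le w\le1$,

$$\sum_{F\text{ even}}w^{|F|}\le e^{\Gamma(w)},\qquad \mathbb E_w2^{-\nu(\omega)}\ge\prod_\gamma\big(1-\tfrac12w^{|\gamma|}\big)\ge e^{-[\Gamma(w)+\Gamma(w^2)]/2}. \tag{A4}$$

The first inequality holds because an even set is an edge-disjoint union of cycles. For the second, bound $\nu(\omega)$ by the number of cycles in $\omega$, and apply the inequality of Harris (1960) to the decreasing functions $1-\frac12I(\gamma\subseteq\omega)$.

### Proof of Theorem 2

There are four steps.

1. We bound $L$ from below using sites that disagree with all their neighbors.
2. We deduce Part 1.
3. We obtain the upper bound in Part 2 from (3.2).
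4. We obtain the lower bound by coupling $P$ and $Q$ so that $xy$ is close to a maximum cut.

**Step 1.** Call a site *isolated* in $x$ if it disagrees with all its neighbors. For each $x$, let $I(x)$ be any set of pairwise nonadjacent isolated sites. Fix a neighbor $j(i)$ of each site $i$, and put

$$g_i=\log2-\mathsf h\big(Q(y_i\ne y_{j(i)})\big),$$

where $\mathsf h$ is the binary entropy function.

An isolated site receives no bonds. So under $K(x,\cdot)$ the products $y_iy_{j(i)}$, $i\in I(x)$, are independent uniform signs. Data processing and subadditivity of entropy give $\mathrm{KL}(Q\|K(x,\cdot))\ge\sum_{i\in I(x)}g_i$. By (A2) and (A3),

$$L\ge-\log\mathbb E_\pi\exp\Big(-\sum_{i\in I(x)}g_i\Big). \tag{A5}$$

**Step 2.** Choose greedily a set $W$ of at least $N/(\Delta^2+1)$ sites with disjoint closed neighborhoods. Let $I(x)$ be the set of isolated sites in $W$.

At most $\Delta^2$ edges meet the closed neighborhood of $i$. Given all spins outside that neighborhood, $i$ is therefore isolated with probability at least $\alpha=2^{-\Delta}t^{\Delta^2}$. Let $m_i=\mathbb E_Qy_iy_{j(i)}$. Pinsker's inequality gives $g_i\ge m_i^2/2$. Also $1-e^{-g_i}\ge g_i/2$, since $g_i\le\log2$. Conditioning successively in (A5), we get

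$$L\ge\frac\alpha4\sum_{i\in W}m_i^2. \tag{A6}$$

Let $\pi'$ be the Ising distribution with the edges $ij(i)$, $i\in W$, deleted. Every product of spins has nonnegative mean under $\pi'$ (Griffiths, 1967). Hence

$$\mathbb E_\pi e^{-\theta\sum_Wy_iy_{j(i)}}=\Big[\mathbb E_{\pi'}\prod_{i\in W}(\cosh\theta+y_iy_{j(i)}\sinh\theta)\Big]^{-1}\le(\cosh\theta)^{-|W|}.$$

Since $\mathrm{KL}(Q\|\pi)\le L$, (A3) gives $\theta\sum_Wm_i\ge|W|\log\cosh\theta-L$. So either $L\ge\frac12|W|\log\cosh\theta$, or (A6) and the Cauchy-Schwarz inequality give

$$L\ge\frac{\alpha|W|}{16}\Big(\frac{\log\cosh\theta}{\theta}\Big)^2.$$

This proves Part 1.

**Step 3.** Now let $\theta\Delta\le1/8$. Edwards (1973) showed that $\sigma\ge(N-1)/4$ for connected graphs. Consequently

$$|E|\le\Delta N/2\le4\Delta\sigma. \tag{A7}$$

An edge lies in at most $\Delta^{\ell-2}$ cycles of length $\ell$, so $\Gamma(w)\le|E|w^2$ when $w\Delta\le1/2$. Expanding the product over edges gives

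$$\mathbb E_{\mathsf U}e^{aS}=(\cosh a)^{|E|}\sum_{F\text{ even}}(\tanh a)^{|F|}.$$

Thus (A4) yields

$$\log\mathbb E_{\mathsf U}e^{aS}\le2a^2|E|\quad(0\le a\Delta\le1/2),\qquad -\log\psi(E)\le16\theta^2|E|. \tag{A8}$$

In (3.2), use $S(xy)\ge-2\sigma$ and $\psi(A)\ge\psi(E)$. This produces a product measure below $J$. Since $\mathbb E_{\mathsf U}e^{\eta S}\ge1$,

$$L\le\log z+\theta^2|E|+2\theta\sigma-\log\psi(E)\le2\theta\sigma+19\theta^2|E|\le2\theta\sigma(1+38\theta\Delta).$$

**Step 4.** Put $\mathcal D=\mathrm{KL}(P\|\mathsf U)+\mathrm{KL}(Q\|\mathsf U)$, and let $(X,Y)$ be any coupling of $P$ and $Q$. Take logarithms in (A1), apply (3.2), and average over the coupling. This gives

$$\mathcal D\le L+\eta\,\mathbb E[S(X)+S(Y)+S(XY)].$$

(Averaging a pointwise bound over an unfavorable coupling is also used by Yu and Tan (2020) in their study of common information.) By (A3) and (A8),

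$$\eta\,\mathbb ES(X)\le\tfrac12\mathrm{KL}(P\|\mathsf U)+4\theta^2|E|,$$

and likewise for $Y$. With (A7), we obtain

$$L\ge\mathcal D/2-32\theta^2\Delta\sigma-\eta\,\mathbb ES(XY). \tag{A9}$$

Let $x^*$ minimize $S$. Following Marton (1986), generate $X$ and $x^*Y$ one coordinate at a time, coupling their conditional distributions maximally. Let $\xi_i=I(X_i\ne x_i^*Y_i)$, and let $\epsilon_i$ be its conditional mean given the earlier coordinates. If $a_i$ and $b_i$ are the two conditional probabilities of $+1$, then

$$\epsilon_i^2=(a_i-b_i)^2\le2(a_i-\tfrac12)^2+2(b_i-\tfrac12)^2.$$

Pinsker's inequality and the chain rule now give $\sum_i\mathbb E\epsilon_i^2\le\mathcal D$.

Put $h_i=-x_i^*\sum_{j\sim i}x_j^*$. Because $X_iY_i=x_i^*(1-2\xi_i)$,

$$S(XY)\le-2\sigma+2\sum_ih_i\xi_i+4\sum_{ij\in E}\xi_i\xi_j.$$

Minimality of $x^*$ gives $0\le h_i\le\Delta$, and $\sum_ih_i=4\sigma$. Hence $\mathbb E\sum_ih_i\xi_i\le2(\Delta\sigma\mathcal D)^{1/2}$.

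The variables $\xi_i-\epsilon_i$ are orthogonal and have variance at most $1/4$. Therefore

$$\mathbb E\sum_{ij\in E}\xi_i\xi_j=\mathbb E\sum_{ij\in E}\epsilon_i\epsilon_j+\sum_j\mathbb E\Big[\epsilon_j\sum_{i\sim j,\,i<j}(\xi_i-\epsilon_i)\Big]\le\frac{\Delta\mathcal D}{2}+\frac{(|E|\mathcal D)^{1/2}}{2}.$$

Using (A7) again, $\mathbb ES(XY)\le-2\sigma+2\Delta\mathcal D+8(\Delta\sigma\mathcal D)^{1/2}$. Substitute this in (A9) and minimize over $\mathcal D$:

$$L\ge2\eta\sigma-32\theta^2\Delta\sigma+\mathcal D/4-8\theta(\Delta\sigma\mathcal D)^{1/2}\ge2\eta\sigma-96\theta^2\Delta\sigma\ge2\theta\sigma(1-49\theta\Delta).\qquad\square$$

### Proof of Theorem 3

The work lies in Part 2, and in the first three steps $t$ is smaller than an absolute constant.

1. We estimate $Z$, and with it $T_{\rm aug}$.
2. We construct a minorization supported on configurations with well-separated minority spins.
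3. We obtain the matching lower bound from (A5).
4. We deduce Parts 1 and 3.

**Step 1.** Identify $E$ with the edge set of the dual graph, which is again the torus. It has $N$ cycles of length 4, none shorter, and at most $N4^\ell$ of length $\ell$. So $\Gamma(t)=Nt^4(1+O(t))$.

Every cut $\partial x$ is even in the dual graph. The cuts disjoint from $\omega$ form a binary vector space of dimension $k(\omega)-1$. So $k(\omega)-1$ is at most the dimension of the dual cycle space of $E\setminus\omega$. Applying (A4) to the dual graph gives

$$\log(Z/2)\le\Gamma(t),\qquad -\log\mathbb E_p2^{1-k(\omega)}\le\tfrac12Nt^4(1+O(t)). \tag{A10}$$

Call $D\subseteq V$ *sparse* if its sites are at mutual $\ell^\infty$ distance at least 3, and let $\Xi(a)=\sum_{D\text{ sparse}}a^{|D|}$. Consider the distribution on sparse sets proportional to $a^{|D|}$. The probability that a site is occupied is $a$ times the probability that its $5\times5$ box is empty. It is thus at most $a$, and hence at least $a(1-25a)$. Integrating $d\log\Xi/da\ge N(1-25a)$ gives

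$$\log\Xi(a)\ge Na(1-25a). \tag{A11}$$

Let $x^D$ equal $-1$ on $D$ and $+1$ elsewhere. For sparse $D$ the configurations $\pm x^D$ are all distinct, so $Z/2\ge\Xi(t^4)$. By (2.3), (A10) and (A11), $\log T_{\rm aug}=Nt^4(1+O(t))$.

**Step 2.** Let $x=\pm x^D$ and $y=\pm x^{D'}$, with $D$ and $D'$ sparse. Put $D^*=D\cup D'$ and $d=|D|+|D'|$. Then $B=\partial x\cup\partial y$ is the set of edges meeting $D^*$.

The *ring* of a site is the 8-cycle surrounding it. Let $F$ consist of the ring edges of the sites in $D^*$, excluding those in $B$. We have $|B|\le4d$, $|F|\le8d$ and $|D^*|\le d$.

Suppose that $F\subseteq\omega$ and $\omega\cap B=\emptyset$. By sparsity, the ring of a site $i\in D^*$ contains at most one site of $D^*$. The remaining sites of the ring therefore lie in a single cluster of $\omega$. If two sites of $D^*$ are adjacent, their rings share a site outside $D^*$, so they determine the same cluster. Adding $B$ to $\omega$ thus attaches each site of $D^*$ to its surrounding cluster and makes no other mergers. So $k(\omega)=k(\omega\cup B)+|D^*|$.

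Restrict the sum in (3.1) to these $\omega$, and put $a=t^4p^8/2$. Then

$$ZJ(x,y)\ge t^{|B|}p^{|F|}2^{-|D^*|}\,\mathbb E_p2^{-k(\omega\cup B\cup F)}\ge a^{|D|}a^{|D'|}\,\mathbb E_p2^{-k(\omega)}. \tag{A12}$$

The right side has product form. Summing it over $x$ and $y$ gives

$$1/T\ge\Xi(a)^2\,\mathbb E_p2^{1-k(\omega)}\big/(Z/2).$$

By (A10) and (A11),

$$L\le\big(1+\tfrac12-1+O(t)\big)Nt^4=\tfrac12Nt^4(1+O(t)).$$

This minorization can also be used without evaluating $K$. After a step $x\to\omega\to y$ of the above form with $F\subseteq\omega$, redraw the edges of $B\cup F$ from $\phi_p$, obtaining $\omega'$. Declare a regeneration with probability

$$2^{k(\omega\cup B)-k(\omega')}\;\frac{a^d}{t^{|B|}p^{|F|}2^{-|D^*|}}.$$

Both factors are at most 1. Averaging them reproduces the right side of (A12).

**Step 3.** If $R$ is a distribution with $R\le(Z/2)\pi$, then (A3) and (A10) give

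$$\mathbb E_R|\partial x|\le\log(Z/2)+\log\frac{Z(et)}{Z(t)}\le\Gamma(et)\le CNt^4. \tag{A13}$$

This applies to $Q$, because $T\le Z/2$. Let $j(i)$ be the right-hand neighbor of $i$, and let

$$W=\{i:Q(y_i\ne y_{j(i)})\le t^2\}.$$

By (A13), $|W|\ge N(1-Ct^2)$. For $i\in W$ we have $e^{-g_i}\le b_0$, where $b_0=\frac12e^{\mathsf h(t^2)}=\frac12+O(t)$.

Let $I(x)$ be the set of isolated sites in $W$ that have no isolated neighbor. For $0<b\le1$, let $\pi_b(x)\propto\pi(x)b^{|I(x)|}$. By (A5),

$$L\ge-\log\mathbb E_\pi b_0^{|I|}=\int_{b_0}^1b^{-1}\,\mathbb E_{\pi_b}|I|\,db. \tag{A14}$$

The set $I$ is empty at the two constant configurations. So $\pi_b\le(Z/2)\pi$, and (A13) applies to $\pi_b$.

Suppose $x$ is constant on the ball of graph radius 2 about a site $i\in W$. Flipping $x_i$ adds $i$ to $I(x)$ and changes $I(x)$ in no other way, so it multiplies $\pi_b(x)$ by $bt^4$. At most $13|\partial x|$ sites have a nonconstant ball. Hence

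$$\mathbb E_{\pi_b}|I|\ge bt^4\big(|W|-13\,\mathbb E_{\pi_b}|\partial x|\big)\ge bNt^4(1-Ct^2).$$

Substitution in (A14) gives $L\ge\frac12Nt^4(1-O(t))$. This completes Part 2.

**Step 4.** The checkerboard configuration shows that $\sigma=N$ for even $c$, and that $\sigma\ge N-2c\ge3N/5$ for odd $c$. Taking $F=\emptyset$ in (2.2) and using (A8), we have, for small $\theta$,

$$\log T_{\rm aug}\le\theta|E|+\log z\le2\theta N(1+2\theta).$$

Part 2 of Theorem 2 now gives Part 3, and also Part 1 for small $\theta$. For large $\theta$, Part 1 follows from Part 2. On the remaining compact interval it follows from Part 1 of Theorem 2 and the bound $T_{\rm aug}\le2^N$. $\square$

### Proof of Theorem 4

Here constants may depend on $\beta$. On the complete graph,

$$Z\ge(1+t^N)^N=(1+e^{-2\beta})^N,\qquad Z/(2^Nt^{|E|})=ze^{\theta|E|}\ge e^{\beta(N-1)/2}.$$

So (2.3) gives the assertion about $T_{\rm aug}$.

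For the spin chain, let $M(x)=\sum_ix_i$, so that $S=(M^2-N)/2$. We use the following standard consequences of Stirling's formula (see Ellis, 1985).

- If $\beta<1$, then $M/\sqrt N$ converges under $\pi$ to $\mathcal N(0,(1-\beta)^{-1})$. Also $\mathbb E_{\mathsf U}e^{\beta M^2/(2N)}\to(1-\beta)^{-1/2}$, and the limit is unchanged by restriction to $|M|\le N^{2/3}$.
- If $\beta=1$, the unrestricted and restricted expectations have orders $N^{1/4}$ and $N^{1/6}$. Also $\pi(M=m)\le CN^{-3/4}e^{-m^4/(CN^3)}$.
- If $\beta>1$, there is $m_*\in(0,1)$ such that any fixed deviation of $|M|/N$ from $m_*$ has exponentially small probability under $\pi$.

We also use two facts about $\Sigma$, the sum of the squared component sizes of the random graph $G(n,p')$.

- If $np'\le1+\epsilon$ with $\epsilon\ge0$, then $\mathbb E\Sigma\le C(n^{4/3}+\epsilon^2n^2)$ (see Janson and Warnke, 2018).
- If $np'\to\lambda$, then $p'^2\,\mathbb E\Sigma\to u^2$, where $u=0$ for $\lambda\le1$, and $u>0$ solves $u/(1-e^{-u})=\lambda$ for $\lambda>1$ (Erdős and Rényi, 1960). Since $u/(1-e^{-u})\ge1+u/2$, we have $u\le2(\lambda-1)_+$.

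There are three steps.

1. For $\beta\le1$, we bound the last two factors of (3.2) from below.
2. We deduce the upper bounds on $T$.
3. We obtain the lower bounds from the law of $xy$.

**Step 1.** Let $\psi_n=\mathbb E2^{-\nu}$ for $G(n,p')$, and let $\delta_n=\log(\psi_n/\psi_{n+1})\ge0$. Adding a vertex increases $\nu$ by at most the number of pairs of new edges entering a common component. The conditional mean of this number is at most $p'^2\Sigma/2$. Apply Jensen's inequality conditionally, then Harris's inequality, and then Jensen's inequality again. This gives

$$\psi_{n+1}\ge\mathbb E\big[2^{-\nu}2^{-p'^2\Sigma/2}\big]\ge\psi_n2^{-p'^2\mathbb E\Sigma/2},\qquad\text{so}\qquad\delta_n\le\tfrac12(\log2)\,p'^2\,\mathbb E\Sigma.$$

Let $n_0=\lceil(N+2N^{2/3})/4\rceil$. For $0\le i\le N/4$, put $\epsilon_i=4\beta i/N\le1$. Then $(n_0+i)p'\le1+CN^{-1/3}+\epsilon_i$. The two random graph facts give, uniformly in $i$,

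$$\delta_{n_0+i}\le C(N^{-2/3}+\epsilon_i^2),\qquad \delta_{n_0+i}\le2(\log2)\epsilon_i^2+o(1).$$

(Uniformity in the second bound follows by passing to subsequences.) Use the first bound when $\epsilon_i\le1/C$, and the second otherwise. As $2\log2<3/2$, we get $\delta_{n_0+i}\le CN^{-2/3}+\frac32\epsilon_i$ for large $N$. Summing,

$$\log(\psi_{n_0}/\psi_{n_0+j})\le CjN^{-2/3}+3\beta j^2/N,\qquad0\le j\le N/4. \tag{A15}$$

Suppose $|M(x)|,|M(y)|\le N^{2/3}$, and put $j=\lfloor|M(xy)|/4\rfloor$. The graph $(V,A)$ consists of four cliques, of sizes

$$[N+aM(x)+bM(y)+abM(xy)]/4,\qquad a,b\in\{-1,1\}.$$

Two of these sizes are at most $n_0$, and the other two are at most $n_0+j$. For large $N$ we also have $\eta M(xy)^2/2\ge7\beta j^2/N$. So (A15) gives, uniformly in $x$ and $y$,

$$e^{\eta M(xy)^2/2}\psi(A)\ge\psi_{n_0}^4\exp\big(\beta j^2/N-2CjN^{-2/3}\big)\ge(1-o(1))\psi_{n_0}^4. \tag{A16}$$

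**Step 2.** By (3.2) and (A16), there is a product measure below $J$ supported on $\{|M(x)|,|M(y)|\le N^{2/3}\}$. Computing its mass gives

$$\frac1T\ge(1-o(1))\,e^{-\beta-\beta^2/2}\,\psi_{n_0}^4\,\frac{\big(\mathbb E_{\mathsf U}[e^{\beta M^2/(2N)};\,|M|\le N^{2/3}]\big)^2}{\mathbb E_{\mathsf U}e^{\beta M^2/(2N)}}. \tag{A17}$$

The complete graph on $n$ vertices has at most $n^\ell/(2\ell)$ cycles of length $\ell$. If $\lambda=np'<1$, (A4) therefore gives

$$\psi_n^4\ge(1-o(1))\exp\Big(-\sum_{\ell\ge3}\lambda^\ell/\ell\Big)=(1-o(1))(1-\lambda)e^{\lambda+\lambda^2/2}. \tag{A18}$$

If $\beta<1$, then $n_0p'\to\beta$, and (A17) yields $\liminf1/T\ge(1-\beta)^{1/2}$.

If $\beta=1$, apply (A18) at $n=\lfloor N/4-N^{2/3}\rfloor$, where $1-\lambda\ge4N^{-1/3}$. There are $O(N^{2/3})$ steps from this $n$ to $n_0$, and at each of them $\delta_n\le CN^{-2/3}$. Hence $\psi_{n_0}^4\ge N^{-1/3}/C$, and (A17) yields $1/T\ge N^{-1/4}/C$.

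**Step 3.** In a stationary step $x\to\omega\to y$, the configurations $x$ and $y$ are, given $\omega$, independent and uniform on the group of configurations that are constant on clusters. So $xy$ has law $\pi$ under $J$. For any set $\mathcal A$ of configurations, (A1) and (A2) then give

$$(P\otimes Q)(xy\in\mathcal A)\le T\pi(\mathcal A),\qquad 1\le T\pi(\mathcal A)+T^2(\pi\otimes\pi)(xy\notin\mathcal A). \tag{A19}$$

Under $\pi\otimes\pi$, and given $M(x)$ and $M(y)$, the variable $M(xy)$ is a constant plus four times a hypergeometric variable. By Hoeffding (1963), it deviates from its mean $M(x)M(y)/N$ by more than $v$ with probability at most $2e^{-v^2/(8N)}$.

For $\beta>1$, take $\mathcal A=\{|M|\le N(m_*+m_*^2)/2\}$. Both probabilities in the second inequality of (A19) are exponentially small, which proves Part 3.

For $\beta=1$, take $\mathcal A=\{|M|\le C_1(N\log N)^{1/2}\}$. Then $\pi(\mathcal A)\le CN^{-1/4}(\log N)^{1/2}$. Outside an event of probability $O(1/N)$ under $\pi\otimes\pi$, both $|M(x)|$ and $|M(y)|$ are $O((N^3\log N)^{1/4})$. So for large $C_1$ we have $(\pi\otimes\pi)(xy\notin\mathcal A)=O(1/N)$. Since $T^2/N\to0$ by Step 2, (A19) proves Part 2.

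For $\beta<1$, take $\mathcal A=\{|M|\le\epsilon\sqrt N\}$, and fix $\delta\in(0,1)$. Because $T$ is bounded, (A2) lets us choose $C_2$ so that both $P$ and $Q$ give mass at least $1-\delta$ to $\{|M|\le C_2\sqrt N\}$. Their restrictions to this set have densities $f$ and $g$ with respect to $\mathsf U$ that are bounded uniformly in $N$. Fourier expansion on the cube gives

$$(P\otimes Q)(xy\in\mathcal A)\ge\sum_{B\subseteq V}\hat f(B)\hat g(B)\hat I_{\mathcal A}(B)\ge(1-\delta)^2\,\mathsf U(\mathcal A)-\|f\|_2\|g\|_2\max_{B\ne\emptyset}|\hat I_{\mathcal A}(B)|.$$

If $0<|B|<N$, symmetry and Parseval's identity give $|\hat I_{\mathcal A}(B)|\le N^{-1/2}$. The coefficient for $B=V$ is an alternating sum of a unimodal sequence of binomial probabilities, so it too is $O(N^{-1/2})$. The first inequality in (A19) now gives

$$\liminf T\ge(1-\delta)^2\lim_{N\to\infty}\mathsf U(\mathcal A)/\pi(\mathcal A).$$

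As $\delta,\epsilon\to0$, the right side tends to $(1-\beta)^{-1/2}$. This proves Part 1. $\square$
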